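\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Time-delayed leader-follower opinion dynamics:\\ consensus from a single barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exponential consensus theorem of Choi, Cicolani and Pignotti for a Hegselmann--Krause model with leaders, followers and two constant delays of arbitrary size. The influence functions are continuous, positive and bounded by a constant $K$. The proof consists of one comparison lemma: in each direction, the opinions stay below a scalar barrier that descends toward the mean opinion of the leaders. Adding two opposite barriers shows that the diameter at time $t$ is at most $e^{-\gamma t}$ times the diameter of the initial history, with $\gamma=\Lambda e^{-2K\tau}$. Here $\tau$ is the larger delay, and $\Lambda$ bounds the leaders' influence from below on a ball containing the initial history. For Lipschitz influence functions and uniformly compactly supported data, we also prove well-posedness and the same estimate for the two associated mean-field models, without particle approximation.
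\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

In the Hegselmann--Krause model \cite{HK}, each agent moves toward a weighted average of the opinions it observes. When observations arrive with a delay, agents react to opinions that may no longer be held, and the diameter of the group need not decrease monotonically. Consensus can nevertheless be expected if the weights are positive. It was proved under a smallness condition on the delay in \cite{CPP}, and for arbitrary delays in \cite{Has1} (for normalized weights) and in \cite{Has2, CP}. For linear networks see \cite{Moreau, SB}, and for the Cucker--Smale model see \cite{RC}.

Choi, Cicolani and Pignotti \cite{CCP} established exponential consensus for a population of leaders and followers, at both the particle and the mean-field level. A second-order version is treated in \cite{Cic}. The proofs in \cite{Has2, CP, CCP} have three stages. One shows that the range of opinions over a time window is never left afterwards, proves a strict contraction a few windows later, and iterates. A recent geometric form of this scheme is due to Haskovec and Rodriguez Cartabia \cite[Lemmas 6 and 7]{HRC}, who study flocking with finite communication speed. They show that the convex hulls of the velocity histories are nested. When the delays are bounded, they then show that after a fixed time the hull lies in a copy of the earlier one, shrunk toward a mean velocity.

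In this paper we prove the theorems of \cite{CCP} with the first stage alone. The constant bound used in that stage is replaced by a moving one, which already contains the exponential decay.

Let $y_1,\dots,y_m\in\R^d$ be the opinions of the leaders and $x_1,\dots,x_N\in\R^d$ those of the followers, where $m,N\ge1$. Fix delays $\tau_1,\tau_2\ge0$ and put $\tau:=\max\{\tau_1,\tau_2\}$. For $t>0$, the model is
\begin{equation}\label{particle}
\begin{aligned}
y_i'(t)&=\frac1m\sum_{j=1}^m\psi_{ij}(t)\bigl(y_j(t-\tau_1)-y_i(t)\bigr),\\
x_i'(t)&=\frac1N\sum_{j=1}^N\phi_{ij}(t)\bigl(x_j(t-\tau_2)-x_i(t)\bigr)
+\frac1m\sum_{j=1}^m\rho_{ij}(t)\bigl(y_j(t-\tau_1)-x_i(t)\bigr),
\end{aligned}
\end{equation}
with continuous initial data on $[-\tau,0]$ and weights
\begin{gather*}
\psi_{ij}(t):=\psi(y_i(t),y_j(t-\tau_1)),\qquad
\phi_{ij}(t):=\phi(x_i(t),x_j(t-\tau_2)),\\
\rho_{ij}(t):=\rho(x_i(t),y_j(t-\tau_1)).
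\end{gather*}
Throughout, we assume that
\begin{equation}\label{H}
\psi,\phi,\rho:\R^d\times\R^d\to(0,K]\quad\text{are continuous, for some }K<\infty.
\end{equation}

\begin{Definition}\label{def:diam}
Let $S(t):=\{y_1(t),\dots,y_m(t),x_1(t),\dots,x_N(t)\}$, and let $S_{\rm in}:=\bigcup_{-\tau\le s\le0}S(s)$. The global diameter, the initial diameter and the initial radius are
\[
d(t):=\diam S(t),\qquad D_0:=\diam S_{\rm in},\qquad C_0:=\sup_{z\in S_{\rm in}}|z|.
\]
We also set
\begin{equation}\label{gamma}
\Lambda:=\min_{|x|,|y|\le C_0}\min\{\psi(x,y),\rho(x,y)\}>0,\qquad \gamma:=\Lambda e^{-2K\tau}.
\end{equation}
\end{Definition}

\begin{Theorem}\label{thm1}
Assume \eqref{H}. Every global classical solution of \eqref{particle} with continuous initial data satisfies
\[
d(t)\le e^{-\gamma t}D_0,\qquad t\ge0,
\]
with $\gamma$ given by \eqref{gamma}.
\end{Theorem}

This implies the bound $d(t)\le e^{-\gamma(t-2\tau)}D_0$ of \cite[Theorem 1.2]{CCP}. As in that paper, $\gamma$ depends on the data only through $C_0$, and is independent of $N$ and $m$. Our rate is at least six times the one obtained there; see Remark \ref{rem:rate}.

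The idea is to add a fictitious agent that starts above all opinions and descends toward the leaders' mean. Every real agent is attracted to that mean at rate at least $\Lambda$. If the fictitious agent uses the slower rate $\Lambda e^{-2K\tau}$, it never meets a real one. A second fictitious agent rises from below toward the same mean, so the gap between the two closes exponentially. There is no contraction lemma, no iteration in time, and no case analysis according to which pair of agents realizes the diameter.

Several ingredients are borrowed. Projection on a direction and the first-contact argument, with a constant bound, appear in \cite{Has2, CP, CCP}. Cancelling an influence common to all agents is the idea behind Dobrushin's ergodicity coefficient \cite{Dob}; it is also used in \cite{Has1, CCP, HRC}, and the shrinking toward a mean in \cite{HRC} is the closest precedent for our barrier. Absorbing a delayed term in an integral over $[t-\tau,t]$ is the usual device of Lyapunov--Krasovskii functionals \cite{Hale}. To our knowledge, the barrier \eqref{U} and the resulting one-step proof are new.

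The same argument applies to the two mean-field models of \cite{CCP}. For curves of probability measures $\mu$ (leaders) and $\nu$ (followers), define
\begin{equation}\label{fields}
\begin{aligned}
u_t(x)&:=\int\psi(x,y)(y-x)\,\mu_{t-\tau_1}(dy),\\
v_t(x)&:=\int\phi(x,y)(y-x)\,\nu_{t-\tau_2}(dy)+\int\rho(x,y)(y-x)\,\mu_{t-\tau_1}(dy).
\end{aligned}
\end{equation}

\noindent{\it Case (i): finitely many leaders.} The unknowns are $y_1,\dots,y_m$ and $\nu$, and
\begin{equation}\label{pde1}
y_i'(t)=u_t(y_i(t)),\qquad \partial_t\nu_t+\nabla\cdot(\nu_tv_t)=0,\qquad \mu_t:=\frac1m\sum_{j=1}^m\delta_{y_j(t)}.
\end{equation}
The data are $y_i(s)=y_i^0(s)$ and $\nu_s=g_s$ for $s\in[-\tau,0]$.

\medskip
\noindent{\it Case (ii): two continuous populations.} The unknowns are $\mu$ and $\nu$, and
\begin{equation}\label{pde2}
\partial_t\mu_t+\nabla\cdot(\mu_tu_t)=0,\qquad \partial_t\nu_t+\nabla\cdot(\nu_tv_t)=0.
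\end{equation}
The data are $\mu_s=f_s$ and $\nu_s=g_s$ for $s\in[-\tau,0]$.

\medskip
In both cases we put $S(t):=\supp\mu_t\cup\supp\nu_t$ and define $d(t)$, $D_0$, $C_0$, $\Lambda$ and $\gamma$ as in Definition \ref{def:diam}. A history prescribed only on $[-\tau_1,0]$ or $[-\tau_2,0]$ is extended to the left as a constant, which affects neither the equations nor $S_{\rm in}$.

\begin{Definition}
A curve of probability measures on $\R^d$ is \emph{admissible} if it is narrowly continuous and its supports are uniformly bounded on compact time intervals. A \emph{solution} of \eqref{pde1} or \eqref{pde2} consists of admissible curves that take the given data and satisfy the continuity equations in the sense of distributions for $t>0$. In Case (i), the $y_i$ are continuous and solve their equations classically for $t>0$.
\end{Definition}

Let $\mathcal P_\infty(\R^d)$ be the space of compactly supported probability measures with the $\infty$-Wasserstein distance $d_\infty$. Every continuous curve in $\mathcal P_\infty(\R^d)$ is admissible. We write $\#$ for the push-forward.

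\begin{Theorem}\label{thm2}
Assume \eqref{H}, and let $\psi,\phi,\rho$ be Lipschitz. Let the $y_i^0$ be continuous, and let $f,g$ be admissible on $[-\tau,0]$. Then each of \eqref{pde1} and \eqref{pde2} has a global solution, unique on every interval $[0,T)$, and
\[
\mu_t=X(t,\cdot)\#\mu_0,\qquad \nu_t=Z(t,\cdot)\#\nu_0,\qquad t\ge0,
\]
where $X$ and $Z$ are the flows of $u$ and $v$. The supports stay in $\{|x|\le C_0\}$, and $\mu,\nu\in C([0,\infty);\mathcal P_\infty(\R^d))$. In Case (i), $y_i\in C^1([0,\infty))$. In both cases,
\[
d(t)\le e^{-\gamma t}D_0,\qquad t\ge0.
\]
\end{Theorem}

This contains \cite[Theorem 1.5]{CCP}. In that paper the decay is transferred from the particle system through Wasserstein stability estimates. Here it follows by running the barrier argument along characteristics.

Section \ref{sec2} contains the complete proof of Theorem \ref{thm1} and uses no outside results beyond elementary calculus and scalar ODE theory. Sections \ref{sec3} and \ref{sec4} prove the well-posedness and consensus parts of Theorem \ref{thm2}.

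\section{Exponential consensus for the particle system}\label{sec2}

Put $k:=2K$ and $r^+:=\max\{r,0\}$. For a unit vector $\xi\in\R^d$, let
\[
h_\xi(t):=\max_{z\in S(t)}\langle z,\xi\rangle,\qquad
b_\xi(t):=\frac1m\sum_{j=1}^m\langle y_j(t-\tau_1),\xi\rangle .
\]
These are the highest opinion and the delayed mean of the leaders in the direction $\xi$.

\subsection{The barrier}

\begin{Lemma}\label{barrier}
Let $\lambda\ge0$ be a lower bound for all the weights $\psi_{ij}(t)$ and $\rho_{ij}(t)$, $t\ge0$. Given a unit vector $\xi$ and a number $M>\sup_{[-\tau,0]}h_\xi$, define $U$ by
\begin{equation}\label{U}
U=M\ \text{ on }[-\tau,0],\qquad U'=-\lambda e^{-k\tau}\,(U-b_\xi)^+\ \text{ on }(0,\infty).
\end{equation}
Then $h_\xi(t)<U(t)$ for all $t\ge-\tau$.
\end{Lemma}

\begin{proof}
The right-hand side of the equation in \eqref{U} is continuous in $t$, Lipschitz in $U$ and nonpositive. So $U$ is globally defined, piecewise $C^1$ and nonincreasing. Suppose the conclusion fails. Then there is a first time $T>0$ with $h_\xi(T)=U(T)$. Choose an agent $z$ whose projection $p(t):=\langle z(t),\xi\rangle$ satisfies $p(T)=U(T)$.

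Fix $t\in(0,T)$ and put $W:=U(t-\tau)$. Since $U$ is nonincreasing, all projected opinions at times in $[t-\tau,t]$ are at most $W$. Each interaction term in $p'(t)$ has the form $a(q-p)$, with a weight $0\le a\le K$ and a projected opinion $q\le W$, and
\begin{equation}\label{term}
a(q-p)=a(W-p)-a(W-q)\le K(W-p)-a(W-q).
\end{equation}
Average \eqref{term} over the leaders, using $a\ge\lambda$. If $z$ is a follower, add the average over the followers, using $a\ge0$. Since $W-p\ge0$, in either case
\begin{equation}\label{drift}
p'(t)\le k\bigl(W-p(t)\bigr)-\lambda\bigl(W-b_\xi(t)\bigr).
\end{equation}
We have $W\ge U(t)$ and $W\ge b_\xi(t)$, so $W-b_\xi(t)\ge(U(t)-b_\xi(t))^+$. By \eqref{U},
\[
p'(t)\le k\bigl(U(t-\tau)-p(t)\bigr)+e^{k\tau}U'(t).
\]
With $F(t):=e^{k(t+\tau)}U'(t)$, this reads, for $t\ne\tau$,
\[
\frac{d}{dt}\Bigl[e^{kt}\bigl(p(t)-U(t-\tau)\bigr)\Bigr]\le F(t)-F(t-\tau).
\]
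Integrate over $[0,T]$. The right-hand side telescopes, and $F=0$ on $(-\tau,0)$, so
\[
e^{kT}\bigl(p(T)-U(T-\tau)\bigr)-\bigl(p(0)-M\bigr)
\le\int_{T-\tau}^Te^{k(t+\tau)}U'(t)\,dt
\le e^{kT}\bigl(U(T)-U(T-\tau)\bigr).
\]
The last inequality holds because $U'\le0$ and $t+\tau\ge T$. Hence
\[
e^{kT}\bigl(p(T)-U(T)\bigr)\le p(0)-M<0,
\]
which contradicts $p(T)=U(T)$.
\end{proof}

\subsection{Decay of the diameter: Proof of Theorem \ref{thm1}}\label{sec2.2}

First apply Lemma \ref{barrier} with $\lambda=0$, so that $U\equiv M$. It gives $h_\xi\le C_0$ for every $\xi$, that is, all opinions stay in $\{|x|\le C_0\}$. We may therefore take $\lambda=\Lambda$.

Fix $\xi$ and $\varepsilon>0$, and let $U_{\pm\xi}$ be the barriers for the directions $\pm\xi$ that start from $\sup_{[-\tau,0]}h_{\pm\xi}+\varepsilon$. Their sum is at most $D_0+2\varepsilon$ at $t=0$. Since $r^+\ge r$ and $b_{-\xi}=-b_\xi$,
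\[
(U_\xi+U_{-\xi})'\le-\gamma(U_\xi-b_\xi)-\gamma(U_{-\xi}+b_\xi)=-\gamma\,(U_\xi+U_{-\xi}).
\]
Thus, for $t\ge0$ and $z,w\in S(t)$,
\[
\langle z-w,\xi\rangle\le h_\xi(t)+h_{-\xi}(t)\le U_\xi(t)+U_{-\xi}(t)\le e^{-\gamma t}(D_0+2\varepsilon).
\]
Letting $\varepsilon\to0$ and maximizing over $\xi$, $z$ and $w$ proves the theorem. \qed

\begin{Remark}
The barriers are nonincreasing, so the last estimate holds for all $z,w\in\bigcup_{s\ge t}S(s)$. Consequently all opinions converge to one point, and at time $t$ they lie within $e^{-\gamma t}D_0$ of it.
\end{Remark}

\begin{Remark}\label{rem:rate}
For $\tau>0$, the rate found in \cite[Section 2.4]{CCP} is
\[
\gamma_*=-\frac1{3\tau}\ln\bigl(1-c+ce^{-K\tau}\bigr),\qquad c=\frac{\Lambda_*}{2K}e^{-2K\tau},
\]
where $\Lambda_*\le\Lambda$ is a lower bound for all three influence functions. By convexity, $1-c+ce^{-K\tau}\ge e^{-cK\tau}$, and so $\gamma_*\le cK/3\le\gamma/6$. For $\tau=0$ our rate cannot be improved: if $\psi\equiv\rho\equiv\Lambda$, the difference of two leaders decays exactly like $e^{-\Lambda t}$. We make no optimality claim for $\tau>0$.
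\end{Remark}

\section{Global existence for the mean-field models}\label{sec3}

We use the standard fixed-point construction by characteristics (cf.\ \cite{CCR}), together with the following fact about linear equations \cite[Lemma 8.1.6 and Proposition 8.1.8]{AGS}.

\begin{quote}
(L) Let $w:[0,T]\times\R^d\to\R^d$ be continuous. Assume that, uniformly in $t$, it is locally Lipschitz and of at most linear growth in $x$, and let $\Phi$ be its flow. For $\sigma_0\in\mathcal P_\infty(\R^d)$, the curve $\Phi(t,\cdot)\#\sigma_0$ is the only admissible solution of $\partial_t\sigma_t+\nabla\cdot(\sigma_tw_t)=0$ that starts from $\sigma_0$.
\end{quote}

The kernels $\psi(x,y)(y-x)$, $\phi(x,y)(y-x)$ and $\rho(x,y)(y-x)$ are Lipschitz on bounded sets and bounded by $K(|x|+|y|)$. Hence the fields \eqref{fields} satisfy the hypotheses of (L) whenever $\mu$ and $\nu$ are admissible.

\subsection{Two continuous populations}

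\begin{proof}[Proof of Theorem \ref{thm2}: existence and uniqueness in Case (ii)]
Fix $T>0$ and put $A:=\supp f_0$, $B:=\supp g_0$. Let $E$ be the set of pairs of continuous maps $X:[0,T]\times A\to\R^d$ and $Z:[0,T]\times B\to\R^d$ that equal the identity at $t=0$ and are bounded by $C_0e^{4Kt}$ at time $t$. Such a pair extends the data to admissible curves by $\mu_t:=X(t,\cdot)\#f_0$ and $\nu_t:=Z(t,\cdot)\#g_0$, and thereby defines fields $u,v$. Consider the equations
\begin{equation}\label{char}
X(t,x)=x+\int_0^tu_s(X(s,x))\,ds,\qquad Z(t,x)=x+\int_0^tv_s(Z(s,x))\,ds .
\end{equation}
The integrands are bounded by $4KC_0e^{4Ks}$, so the right-hand sides define a map $\Gamma:E\to E$.

For two pairs in $E$, let $\delta(t)$ be their uniform distance over the times $[0,t]$. Each delayed integral in \eqref{fields} is taken either against a prescribed measure or against a push-forward of $f_0$ or $g_0$ at a time in $[0,s]$. Since the kernels are Lipschitz on bounded sets, the integrands in \eqref{char} for the two pairs differ by at most $L\delta(s)$, for some constant $L>0$. The images under $\Gamma$ are therefore at distance at most $L\int_0^t\delta(s)\,ds$ over $[0,t]$. So $\Gamma$ contracts the complete metric $\max_{0\le t\le T}e^{-2Lt}\delta(t)$ by a factor $1/2$. By (L), its fixed point gives a solution of \eqref{pde2} with the stated push-forward form.

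Conversely, by (L), any solution on $[0,T]$ is transported by the flows of its own fields, and these flows satisfy \eqref{char}. For two solutions, the same estimate on a large enough ball gives $\delta(t)\le L\int_0^t\delta(s)\,ds$, whence $\delta=0$. As $T$ is arbitrary, the solution is global and unique.
\end{proof}

\subsection{Finitely many leaders}

\begin{proof}[Proof of Theorem \ref{thm2}: existence and uniqueness in Case (i)]
Solve \eqref{pde2} with $f_s:=\frac1m\sum_j\delta_{y_j^0(s)}$, and put $y_i(t):=X(t,y_i^0(0))$ for $t\ge0$. These curves are $C^1$ and $\mu_t=\frac1m\sum_j\delta_{y_j(t)}$, so we obtain a solution of \eqref{pde1}. Conversely, any solution of \eqref{pde1} gives a solution $(\mu,\nu)$ of \eqref{pde2} with these data. This determines $\nu$ and $u$, and then each $y_i$ is determined by $y_i'=u_t(y_i)$.
\end{proof}

\section{Consensus for the mean-field models}\label{sec4}

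\begin{proof}[Proof of Theorem \ref{thm2}: bounds and decay]
By the preceding reduction it suffices to treat Case (ii). Define $h_\xi$ as in Section \ref{sec2}, and let
\[
b_\xi(t):=\int\langle y,\xi\rangle\,\mu_{t-\tau_1}(dy),
\]
which is continuous and odd in $\xi$. We claim that Lemma \ref{barrier} holds for any $\lambda\ge0$ that bounds $\psi$ and $\rho$ from below on $S(t)\times S(t-\tau_1)$ for all $t\ge0$. Its proof used the particle system in only two places.

The first is the choice of $T$ and $z$. The sets $A$ and $B$ are compact and the flows are continuous, so
\[
S(t)=X(t,A)\cup Z(t,B),\qquad t\ge0.
\]
Hence $h_\xi$ is continuous on $[0,\infty)$, and if the conclusion fails there is a first contact time $T>0$. The maximum $h_\xi(T)$ is attained by a characteristic $z=X(\cdot,x)$ with $x\in A$, or $z=Z(\cdot,x)$ with $x\in B$. This characteristic is $C^1$ and satisfies $z(t)\in S(t)$ for all $t\ge0$.

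The second is inequality \eqref{drift}. Apply \eqref{term} with $q=\langle y,\xi\rangle$ and integrate against $\mu_{t-\tau_1}(dy)$, using $a\ge\lambda$. If $z=Z(\cdot,x)$, add the integral against $\nu_{t-\tau_2}(dy)$, using $a\ge0$. Both are probability measures, so we obtain \eqref{drift}, and also $b_\xi(t)\le W$. The rest of the proof of the lemma involves only the scalar functions $p$, $b_\xi$ and $U$, so the claim follows.

The argument of Section \ref{sec2.2} now applies word for word. It gives $S(t)\subset\{|x|\le C_0\}$ and $d(t)\le e^{-\gamma t}D_0$. Finally, characteristics starting in $A$ or $B$ have speed at most $4KC_0$. Coupling along them shows that $d_\infty(\mu_t,\mu_s)$ and $d_\infty(\nu_t,\nu_s)$ are at most $4KC_0|t-s|$ for $s,t\ge0$.
\end{proof}

\begin{Remark}
The passage to the limit in \cite[Section 4.2]{CCP} approximates the data in $d_\infty$ by empirical measures with equal weights. Such an approximation does not always exist. For irrational $\alpha\in(0,1)$, the measure $\alpha\delta_0+(1-\alpha)\delta_1$ on $\R$ is at distance at least $1/2$ from every such empirical measure, because a closer one would give mass exactly $\alpha$ to $(-1/2,1/2)$. The proof above covers these data as well.
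\end{Remark}

\end{document}
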